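# Neyman–Pearson Transfer under an Unknown Source Threshold: What a Perfect Source Is Worth

Claude

*Autonomous unpublished manuscript*

**Abstract.** When both class distributions shift, the target's Neyman–Pearson classifier may still solve the source problem, but at an unknown Type-I threshold. We ask how much target data it takes to make up for this one missing number. For convex classes with Rademacher complexity $B/\sqrt n$, it can take as much as learning without a source, even if the source is known exactly. For classes that are learnable online, the dependence on complexity can fall exponentially. If $\Lambda$ is the logarithm of the sequential complexity of the class, the minimax error with $n$ target samples per class has order

$$\frac1{\sqrt n}+\frac{\min\{\Lambda,\ B\sqrt\Lambda,\ B\sqrt n\}}{n}.$$

Our bounds match up to constants in the first and last regimes, and up to a factor $\log^2 n$ in the middle one. The upper bound is attained by an adaptive procedure that meets the Type-I constraint without slack and avoids negative transfer.

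## 1 Introduction

A detector of rare events is often trained at one site and deployed at another, where little data is available. Neyman–Pearson (NP) classification asks for the smallest Type-II error subject to a Type-I error of at most $\alpha$. Kalan, Deng, Neugut and Kpotufe [1] study this problem when both class distributions differ between source and target. Their analysis centers on $\alpha_S$, the smallest source threshold at which a target-optimal classifier becomes feasible.

Consider a very favorable case. The source solution at threshold $\alpha_S$ is exactly the target solution, smaller thresholds respect the target constraint, and larger thresholds lose no target power. We call such a source *perfect*. A learner who knows the source and is told $\alpha_S$ needs no target data. Yet when $\alpha_S\ne\alpha$, the Type-II bound of [1] can remain at the target-only rate $B/\sqrt n$. Since only one scalar is missing, one would expect a better procedure to achieve $1/\sqrt n$.

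This expectation is false. Under the complexity and convexity assumptions of [1], every learner can be forced to suffer $B/\sqrt n$. The difficulty is that classifiers trained at different thresholds need not be nested, so searching over thresholds can overfit as badly as searching over the whole class.

What limits this effect is the *online* complexity of the class, although all the data are i.i.d. With $\Lambda$ denoting its logarithm, and $n\ge B^2$, there are three regimes.

| Regime | Minimax error | Value of a perfect source |
|---|---|---|
| $\Lambda\le B^2$ | $n^{-1/2}+\Lambda/n$ | Complexity enters only through a logarithm |
| $B^2\le\Lambda\le n$ | $n^{-1/2}+B\sqrt\Lambda/n$, up to $\log^2n$ | Partial gain |
| $\Lambda\ge n$ | $B/\sqrt n$ | None |

Lipschitz models with $d$ bounded parameters have $\Lambda=O(\log d)$. For them, $O(\varepsilon^{-2}+\varepsilon^{-1}\log d)$ target null samples give error $\varepsilon$, and no target sample from the rare class is needed. The upper bound also covers imperfect sources observed through finite samples.

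## 2 Related Work

Rigollet and Tong [2] use convexity to obtain exact Type-I control in a single domain. Transfer with a common null distribution is studied in [3, 4], building on [5]. The closest work is [1], which allows both shifts and proves upper bounds only. Our last step, a comparison with a target-only classifier, follows these papers.

When a fixed score is thresholded, the classifiers are nested and order statistics give the rate $1/\sqrt n$ [6]. Non-nested families arise in risk control [7, 8, 9]. There, Aldirawi, Li and Guo [9] bound the expected constraint violation on a grid of size $M$ by $O(\sqrt{\log M/n})$, and show that this is sharp for the conformal selection rule. Noisy binary search [10] assumes monotone means, observes one candidate per sample, and needs $\Theta(\varepsilon^{-2}\log M)$ samples. Our problem has a continuum of candidates, with target errors that need not be monotone.

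We borrow several tools. Sequential Rademacher complexity comes from [11]. The link between threshold patterns and online learning is classical, and also underlies lower bounds in private learning [12]. Multiplicative weights over threshold locations go back to [13]. Our weights exploit the logarithmic growth of the conjugate function at a jump, the phenomenon behind triangular truncation bounds [14], together with Zygmund's inequality [15]. The clipping argument is related to the optimistic rates of [16].

## 3 Setup

Let $\mathcal H$ be a class of functions $\mathcal X\to\mathbb R$, and let $\varphi$ be a loss with $0\le\varphi(\pm h(x))\le C$. For $D\in\{S,T\}$, define

$$R_{0,D}(h)=\mathbb E_{\mu_{0,D}}\varphi(h(X)),\qquad R_{1,D}(h)=\mathbb E_{\mu_{1,D}}\varphi(-h(X)),$$

$$\gamma_D(a)=\inf\{R_{1,D}(h):R_{0,D}(h)\le a\},\qquad \mathcal E_{1,T}(h)=[R_{1,T}(h)-\gamma_T(\alpha)]_+ .$$

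We set $\inf\emptyset=\infty$ and, as in [1], assume that feasible problems have minimizers. The threshold $\alpha_S$ is the infimum of $R_{0,S}$ over target solutions.

The learner has $n_{y,D}$ independent samples from each $\mu_{y,D}$, with empirical errors $\hat R_{y,D}$. Write $n=n_{0,T}$ and $n_S=\min\{n_{0,S},n_{1,S}\}\ge16$. Throughout, $\delta\le1/8$, and $c$ denotes a positive universal constant whose value may change.

**Assumption 1 (Class Complexity).** Let $\mathcal F_0=\{\varphi(h)/C:h\in\mathcal H\}$ and $\mathcal F_1=\{\varphi(-h)/C:h\in\mathcal H\}$. For some $B\ge1$, all $N$, all $x_1,\dots,x_N$, and independent uniform signs $\xi_t$,

$$\mathbb E\sup_{f\in\mathcal F_y}\sum_{t=1}^N\xi_tf(x_t)\le B\sqrt N,\qquad y\in\{0,1\}.\tag{1}$$

**Assumption 2 (Convexity).** The class and the loss are convex. A known $h_\circ\in\mathcal H$, such as a negative constant, satisfies $\varphi(h_\circ(x))\le\alpha/2$ for all $x$.

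By symmetrization and McDiarmid's inequality, each of the four bounds

$$\sup_h|\hat R_{y,D}(h)-R_{y,D}(h)|\le\epsilon_{y,D}:=\frac{C\big(2B+\sqrt{\log(2/\delta)}\big)}{\sqrt{n_{y,D}}}\tag{2}$$

holds with probability at least $1-\delta$. Put $\epsilon_S=\max\{\epsilon_{0,S},\epsilon_{1,S}\}$.

**Definition 1 (Sequential Complexity).** Let $B_{\rm seq}\in[3,\infty]$ be a constant that can replace $B$ in (1), for $y=0$, when each $x_t$ may depend on $\xi_1,\dots,\xi_{t-1}$.

We measure relatedness only along the near-solutions of the source problem,

$$\mathcal S(a,\zeta)=\{h:R_{0,S}(h)\le a+\zeta,\ R_{1,S}(h)\le\gamma_S(a)+\zeta\},\qquad a\ge0 .$$

**Definition 2 (Frontier Gap).** A level $a\in[0,C]$ with $\gamma_S(a)<\infty$ is *$\zeta$-safe* if $R_{0,T}(h)\le\alpha$ for every $h\in\bigcup_{a'\le a}\mathcal S(a',\zeta)$. The frontier gap is

$$\Delta(\zeta)=\inf_{a\ \zeta\text{-safe}}\ \sup\Big\{\mathcal E_{1,T}(h):h\in\bigcup_{a'\ge a}\mathcal S(a',\zeta)\Big\}.$$

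The source is *perfect* if, for $\zeta=0$, the level $\alpha_S$ is safe and makes the supremum zero.

## 4 Adaptive Transfer Learning Procedure

The procedure reduces transfer to an *ordered search*. We are given functions $f_1,\dots,f_M:\mathcal X\to[0,1]$, a level $\tau\ge0$, and $n$ samples from an unknown $P$. Let $m_i=Pf_i$. Let $k$ be the largest index with $m_1,\dots,m_k\le\tau$, or $0$ if there is none.

A search rule either abstains or returns a probability vector $q$. It has *accuracy $\omega$* if, for every $P$, the following both hold with probability at least $1-\delta$:

- any returned $q$ satisfies $\langle q,m\rangle\le\tau+\omega$;
- if $k\ge1$, the rule returns a vector supported on $\{k,\dots,M\}$.

Appendix B constructs a rule with the accuracy in (3) below. For $s\ge0$, write $h^{[s]}=(\alpha h+2s\,h_\circ)/(\alpha+2s)$.

> 1. For $a_i=i\epsilon_S$ with $1\le i\le\lceil C/\epsilon_S\rceil$, let $\hat h_i$ minimize $\hat R_{1,S}$ subject to $\hat R_{0,S}\le a_i+\epsilon_S$. Discard infeasible levels.
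> 2. Run the search on $f_i=\varphi(\hat h_i)/C$, with $\tau=\alpha/C$ and the target null sample. Set $\hat h_S=(\sum_iq_i\hat h_i)^{[C\omega]}$, or $\hat h_S=h_\circ$ if the search abstains.
> 3. Let $\tilde h$ minimize $\hat R_{1,T}$ subject to $\hat R_{0,T}\le\alpha+\epsilon_{0,T}$. Set $\hat h_T=\tilde h^{[2\epsilon_{0,T}]}$.
> 4. If $\hat R_{1,T}(\hat h_S)>\hat R_{1,T}(\hat h_T)+2\epsilon_{1,T}$, output $\hat h=\hat h_T$. Otherwise, or if $n_{1,T}=0$, output $\hat h=\hat h_S$.

The procedure uses $B$ and $B_{\rm seq}$, but no information about relatedness. We make no claim about its running time.

## 5 Main Results

### 5.1 Generalization Error Bounds

**Theorem 1.** *Let Assumptions 1 and 2 hold. Put $\Lambda=\min\{\log B_{\rm seq},\log\log n_S\}$ and*

$$\omega=c\min\left\{\sqrt{\frac{\log(1/\delta)}n}+\frac\Lambda n,\ \ \sqrt{\frac{\log(n/\delta)}n}+\frac{B\sqrt\Lambda\,\log^2(n/\delta)}n\right\}.\tag{3}$$

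*For every source and target, with probability at least $1-5\delta$,*

$$R_{0,T}(\hat h)\le\alpha,\qquad\mathcal E_{1,T}(\hat h)\le\min\left\{6\epsilon_{1,T}+\frac{4C}\alpha\epsilon_{0,T},\ \ \Delta(3\epsilon_S)+\frac{2C^2}\alpha\,\omega\right\}.$$

**Remark 1.** The first entry is the target-only rate, so negative transfer is avoided. The second involves neither $n_{1,T}$ nor the distance between $\alpha_S$ and $\alpha$. Appendix A gives an example in which it improves on [1]. The improvement is not pointwise: for identical domains, the bound of [1], which allows Type-I slack, tends to zero with $n_S$, whereas ours retains $\omega$.

**Remark 2.** Suppose that the losses are $G$-Lipschitz in a parameter ranging over a ball of radius $R$ in $\mathbb R^d$. Sequential chaining [11] gives $B_{\rm seq}\le c\sqrt{d\log(2+GR/C)}$. If $GR/C$ is polynomial in $d$, then $\Lambda=O(\log d)$, however large the source sample is.

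### 5.2 Minimax Lower Bound

**Theorem 2.** *Let $0<\alpha\le1/2$, $B\ge6$, $\Lambda\ge8$ and $n\ge1$. For the hinge loss, with $C=2$, there is a class satisfying Assumptions 1 and 2 with $B_{\rm seq}\le e^\Lambda$, together with one source and finitely many targets, such that the following hold.*

*(i) For every target, the source is perfect, and $\Delta(\zeta)\le\sqrt\zeta$ whenever $\zeta\le\exp(-e^\Lambda)$.*

*(ii) Consider any learner with output in $\mathcal H$ that knows the source distributions and receives $n$ samples from each target class. For some target, with probability at least $\delta$,*

$$\max\{R_{0,T}(\hat h)-\alpha,\ \mathcal E_{1,T}(\hat h)\}\ge c\,\alpha\min\left\{1,\ \sqrt{\frac{\log(1/\delta)}n}+\frac{\min\{\Lambda,B\sqrt\Lambda,B\sqrt n\}}n\right\}.$$

For fixed $\alpha$, $\delta$ and $C$, and a negligible source term $\Delta(3\epsilon_S)$, the two theorems give the table in Section 1. These rates are worst-case over classes with the given complexity bounds. The logarithmic gap in the middle regime remains open.

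**Remark 3.** Taking $\Lambda\ge n$ shows that the fallback to the target-only rate in [1] cannot be avoided under Assumptions 1 and 2 alone. This is so even if the learner is allowed Type-I slack of the same order.

**Remark 4.** The term $\log\log n_S$ in Theorem 1 is also necessary. For large $n_S$, apply Theorem 2 with $\Lambda=\log\log n_S-2$. Then $3\epsilon_S\le n_S^{-1/4}\le\exp(-e^\Lambda)$, so the source term is at most $n_S^{-1/8}$.

**Remark 5.** The obstruction needs both shifts. Suppose that the source is known and perfect. If the null distributions are known to agree, the source solution at level $\alpha$ is optimal. If the alternatives are known to agree, it suffices to keep one source solution for each Type-II error on a grid of mesh $C/\sqrt n$. Lemma 4 below then gives the rate $1/\sqrt n$ for any class.

## References

[1] M. M. Kalan, Y. Deng, E. J. Neugut, S. Kpotufe. Neyman-Pearson classification under both null and alternative distributions shift. arXiv:2511.06641, 2025.

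[2] P. Rigollet, X. Tong. Neyman-Pearson classification, convexity and stochastic constraints. *JMLR*, 2011.

[3] M. M. Kalan, S. Kpotufe. Tight rates in supervised outlier transfer learning. *ICLR*, 2024.

[4] M. M. Kalan, E. J. Neugut, S. Kpotufe. Transfer Neyman-Pearson algorithm for outlier detection. 2025.

[5] S. Hanneke, S. Kpotufe. On the value of target data in transfer learning. *NeurIPS*, 2019.

[6] X. Tong, Y. Feng, J. J. Li. Neyman-Pearson classification algorithms and NP receiver operating characteristics. *Science Advances*, 2018.

[7] A. Angelopoulos, S. Bates, E. Candès, M. Jordan, L. Lei. Learn then test. *Ann. Appl. Stat.*, 2025.

[8] A. Angelopoulos. Conformal risk control for non-monotonic losses. arXiv:2602.20151, 2026.

[9] T. Aldirawi, Y. Li, W. Guo. Conformal risk control under non-monotone losses. arXiv:2604.01502, 2026.

[10] R. Karp, R. Kleinberg. Noisy binary search and its applications. *SODA*, 2007.

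[11] A. Rakhlin, K. Sridharan, A. Tewari. Sequential complexities and uniform martingale laws of large numbers. *PTRF*, 2015.

[12] N. Alon, R. Livni, M. Malliaris, S. Moran. Private PAC learning implies finite Littlestone dimension. *STOC*, 2019.

[13] M. Burnashev, K. Zigangirov. An interval estimation problem for controlled observations. *Probl. Inf. Transm.*, 1974.

[14] S. Kwapień, A. Pełczyński. The main triangle projection in matrix spaces and its applications. *Studia Math.*, 1970.

[15] A. Zygmund. *Trigonometric Series*, Vol. I, Chapter VII, §2.

[16] N. Srebro, K. Sridharan, A. Tewari. Smoothness, low noise and fast rates. *NeurIPS*, 2010.

[17] N. Alon, S. Ben-David, N. Cesa-Bianchi, D. Haussler. Scale-sensitive dimensions, uniform convergence, and learnability. *JACM*, 1997.

## Appendix A. The Frontier Gap under a Contaminated Null

Take the hinge loss $\varphi(z)=[1+z]_+$, a level $\alpha\le1$, and a convex class with $|h|\le1$ that contains $-1$. Let $\mu_{1,S}=\mu_{1,T}$ and $\mu_{0,S}=(1-\nu)\mu_{0,T}+\nu\mu_{1,T}$ for an unknown $\nu\in(0,1/2]$. Then

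$$R_{0,S}=(1-\nu)R_{0,T}+\nu(2-R_{1,T}).$$

For $t=\alpha-3\zeta>0$, put $a=(1-\nu)t+\nu(2-\gamma_T(t))$. Mixing the target solution at level $t$ with $-1$ gives $2-\gamma_S(\theta a)\ge\theta(2-\gamma_T(t))$ for $\theta\in[0,1]$. Hence every $h\in\mathcal S(\theta a,\zeta)$ satisfies

$$(1-\nu)R_{0,T}(h)\le\theta(1-\nu)t+(1+\nu)\zeta\le(1-\nu)\alpha .$$

So $a$ is $\zeta$-safe. By convexity of $\gamma_T$,

$$\Delta(\zeta)\le\gamma_T(t)+\zeta-\gamma_T(\alpha)\le7\zeta/\alpha .$$

By contrast, the reference classifier $h^*_{S,T,\alpha}$ of [1] has $R_{0,S}\le\alpha$. The transfer term of [1, Theorem 1] is therefore at least $2-\alpha/\nu-\gamma_T(\alpha)$ for every source sample size. This is a positive constant whenever $\alpha<\nu(2-\gamma_T(\alpha))$.

## Appendix B. Proof of Theorem 1

Section B.1 treats arbitrary finite families. Section B.2 exploits $B$, Section B.3 exploits $B_{\rm seq}$, and Section B.4 returns to classification.

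### B.1 Searching a finite family

**Lemma 1.** *For every positive probability vector $p$ on $[N]$, with $N\ge2$, there is a matrix $K=K(p)$ such that:*

*(a) $K_{ij}\le0$ for $j\le i$, and $K_{ij}\ge0$ for $j>i$;*

*(b) $\sum_j|K_{ij}|\ge\frac2\pi\log\frac1{\pi p_i}$;*

*(c) for $x\in[-1,1]^N$ and $y=Kx$, we have $\sum_ip_iy_i=0$ and $\sum_ip_ie^{|y_i|}\le4$.*

*Proof.* Divide $(0,\pi)$ into consecutive intervals $I_i=(a_i,b_i)$ of lengths $\pi p_i$. With $t_u=\tan(u/2)$, define

$$G(u,v)=\log\frac{t_u+t_v}{|t_u-t_v|},\qquad\kappa_i(v)=\frac{G(b_i,v)-G(a_i,v)}{\pi|I_i|}.$$

Then $G(0,v)=G(\pi,v)=0$ and $\partial_uG=\sin v/(\cos u-\cos v)$.

The function $G$ decreases in $|\log t_u-\log t_v|$. So there is $w_i\in[a_i,b_i]$ with $\kappa_i\le0$ on its left and $\kappa_i\ge0$ on its right, where $w_1=0$ and $w_N=\pi$. Set $K_{i1}=0$, and $K_{ij}=\int_{w_{j-1}}^{w_j}\kappa_i$ for $j\ge2$. This gives (a), and also $\sum_j|K_{ij}|=\int_0^\pi|\kappa_i|$.

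For (b), write $I_i=(a,b)$. The formula for $\partial_uG$ gives

$$\pi\int_0^\pi|\kappa_i|\ge\int_0^a\frac{\sin v\,dv}{\cos v-\cos b}+\int_b^\pi\frac{\sin v\,dv}{\cos a-\cos v}=2\log\frac{\cos\frac a2\sin\frac b2}{\sin\frac{a+b}2\sin\frac{b-a}2}.$$

Since $2\cos\frac a2\sin\frac b2\ge\sin\frac{a+b}2$, this is at least $2\log\frac1{b-a}$.

For (c), the sum $\sum_ip_i\kappa_i$ telescopes to zero. Let $f$ be the odd $2\pi$-periodic function equal to $x_j$ on $(w_{j-1},w_j)$. Its conjugate function is even and equals

$$\tilde f(u)=-\frac1\pi\,\mathrm{p.v.}\!\int_0^\pi\frac{f(v)\sin v}{\cos u-\cos v}\,dv .$$

Thus $-y_i$ is the average of $\tilde f$ over $I_i$. Zygmund's inequality [15] states that $\frac1{2\pi}\int_{-\pi}^\pi e^{|\tilde f|}\le2/\cos1<4$ for real $f$ with $|f|\le1$. Jensen's inequality completes the proof. ∎

The next lemma discards most locations, while supplying a substitute to the right of a discarded one.

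**Lemma 2 (Screening).** *Let $N\ge2$, $b\ge8$ and $\varepsilon,\beta\in(0,1)$. Let $X^1,\dots,X^n\in[-1,1]^N$ be i.i.d. with mean $g$, where*

$$n\ge c\log\frac{1+\log N}\beta\left(\frac1\varepsilon+\frac1{b\varepsilon^2}\right).$$

*One can compute a set $U$ with $|U|\le e^b$ and, for each $i$, at most one probability vector $q_i$ on $\{j>i\}$, with the following property. For each fixed $k$ with $g_1,\dots,g_k\le-\varepsilon$, with probability at least $1-\beta$, either $k\in U$, or $q_k$ exists and $\langle q_k,g\rangle\le\varepsilon$.*

*Proof.* Let $\eta=\min\{1/4,b\varepsilon/400\}$, and let $p^1$ be uniform. With $K^t=K(p^t)$ and $y^t=K^tX^t$, update

$$p^{t+1}_i=p^t_i\exp(\eta y^t_i+\eta^2|y^t_i|)/W_t,$$

where $W_t$ normalizes. Define

$$\Phi^t_i=b+\log\frac1{p^t_i},\qquad v_{ij}=\frac1n\sum_t\frac{K^t_{ij}}{\Phi^t_i},\qquad U=\Big\{i:\frac1n\sum_tp^t_i\ge e^{-b}\Big\}.$$

Clearly $|U|\le e^b$. Let $q_i$ be proportional to $(v_{ij})_{j>i}$ whenever that vector is nonzero.

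The inequalities $e^z\le1+z+\frac12z^2e^{|z|}$ and $y^2\le3e^{|y|/2}$ give $e^{\eta y+\eta^2|y|}\le1+\eta y+4\eta^2e^{|y|}$. By Lemma 1(c), $W_t\le1+16\eta^2$, and $u_t=y^t_k/\Phi^t_k$ lies in $[-1,1]$. Concavity of the logarithm yields

$$\log\Phi^{t+1}_k-\log\Phi^t_k\le-\eta u_t-\eta^2u_t^2+16\eta^2/b .$$

Summing over $t$,

$$\sum_t(\eta u_t+\eta^2u_t^2)\le\log(1+\log N)+16n\eta^2/b .$$

Let $\bar u_t=(K^tg)_k/\Phi^t_k$ be the conditional mean of $u_t$. Since $e^{-z-z^2}\le1-z$ for $|z|\le1/2$, the process $\exp\sum_{s\le t}(\eta\bar u_s-\eta u_s-\eta^2u_s^2)$ is a supermartingale. By Markov's inequality, with probability at least $1-\beta$,

$$\sum_jv_{kj}g_j=\frac1n\sum_t\bar u_t\le\frac{\log((1+\log N)/\beta)}{\eta n}+\frac{16\eta}b<\frac\varepsilon{10}.\tag{4}$$

Suppose that $k\notin U$. Then $p^t_k\le2e^{-b}$ in at least half of the rounds. In those rounds, Lemma 1(b) gives

$$\sum_j\frac{|K^t_{kj}|}{\Phi^t_k}\ge\frac2\pi\cdot\frac{b-\log2\pi}{2b}\ge\frac15 .$$

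The sign pattern of $K^t$ is the same in every round, so $\sum_j|v_{kj}|\ge1/10$. If $q_k$ did not exist, or if $\langle q_k,g\rangle>\varepsilon$, Lemma 1(a) would give $\sum_jv_{kj}g_j\ge\varepsilon\sum_j|v_{kj}|\ge\varepsilon/10$. This contradicts (4). ∎

We now return to the search problem. A *table* is a partition of $[M]$ into intervals, called cells. Each cell carries a possibly empty list of probability vectors, all supported at or beyond the cell's last element.

Fix $\varepsilon>0$ and any $k\ge1$ with $m_1,\dots,m_k\le\tau$. A table is *sound at $k$* if the cell containing $k$ carries a vector $q$ with $\langle q,m\rangle\le\tau+2\varepsilon$. The *trivial table*, made of singletons carrying their point masses, is sound.

If $\tau+2\varepsilon\ge1$, a single cell carrying the point mass at $M$ is sound, and no data are needed. We therefore assume $\tau+2\varepsilon<1$ in the next two proofs. In both lemmas, lists have length at most $J$, where $J\ge1$.

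**Lemma 3 (Compression).** *Let $L>2^{16}$. Using $c\log(L/\beta)\,(\varepsilon^{-1}+L^{-1/2}\varepsilon^{-2})$ fresh samples, a table with at most $2^L$ cells can be replaced by one with at most $2^{L^{7/8}}$ cells. Soundness at a fixed $k$ is preserved with probability at least $1-\beta$.*

*Proof.* Put $w=\lceil L^{3/4}\rceil$, $r=\lceil L/w\rceil$ and $b=\sqrt L$. Arrange the cells, in order, as the leaves of a tree of depth $r$ with at most $2^w$ children per node.

At each node, apply Lemma 2 with failure probability $\beta/r$ to the variables $f_j(X)-\tau-\varepsilon$, where $j$ ranges over the first indices of its children. All nodes use the same sample. An only child is placed in $U$ automatically.

Process the tree from the root. A child outside $U$ becomes a single new cell, carrying the vector from Lemma 2 if there is one. A child in $U$ is processed in turn or, if it is a leaf, keeps its list. At most $e^{bs}$ nodes are processed at depth $s$, so the number of new cells is at most

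$$r\,2^we^{b(r-1)}\le2^{3L^{3/4}}\le2^{L^{7/8}}.$$

The $r$ internal nodes containing $k$ are fixed before the sample is drawn. At each of them, the child containing $k$ satisfies the hypothesis of Lemma 2. If all $r$ conclusions hold, the new cell containing $k$ is either its old cell or carries a vector of mean at most $\tau+2\varepsilon$. ∎

**Lemma 4.** *Given a table with $N$ cells, there is a rule that uses*

$$c\left(\varepsilon^{-2}\log(J/\delta)+\varepsilon^{-1}\log\log(N+2)\right)$$

*fresh samples and has the following properties with probability at least $1-\delta$. Any output has mean at most $\tau+4\varepsilon$. If the table is sound at a fixed $k$, there is an output, and it is supported on $\{k,\dots,M\}$.*

*Proof.* Starting from $L=\log_2N$, apply Lemma 3 with $\beta=1/L$ as long as $L>L_0:=\max\{2^{16},4/\delta\}$. Each pass multiplies $\log L$ by $7/8$ and divides $L$ by at least $4$. Summing over passes,

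$$\sum\log L\le8\log\log_2N,\qquad\sum\frac{\log L}{\sqrt L}\le c,\qquad\sum\frac1L\le\frac\delta3 .$$

The first two sums bound the number of samples, and the third bounds the failure probability.

Next, run a binary search over the remaining cells, using one fresh sample of size $c\varepsilon^{-2}\log(L_0/\delta)$ for all comparisons. At each split, let $j$ be the first index of the right half.

- If $\hat m_j\le\tau+\varepsilon$, merge the left half into a cell carrying the point mass at $j$, and continue on the right.
- Otherwise, merge the right half into a cell with an empty list, and continue on the left.

Soundness is preserved if $|\hat m_j-m_j|\le\varepsilon$ at the at most $L_0+1$ fixed splits on the path to $k$. By Hoeffding's inequality, this fails with probability at most $\delta/3$.

At most $(L_0+2)J$ vectors remain. On a last sample, estimate all their means to within $\varepsilon$, with failure probability at most $\delta/3$. Accept those with estimate at most $\tau+3\varepsilon$. Return an accepted vector from the rightmost cell that has one, and abstain if there is none. Under soundness, the chosen cell contains $k$ or lies to its right. ∎

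If $\log\log M\le\Lambda$, applying Lemma 4 to the trivial table gives the first accuracy in (3).

### B.2 Using the Rademacher complexity

We split the family into groups whose members differ by little, except on rare points. Compression within a group is then cheaper in proportion to the size of these differences.

**Lemma 5.** *If $f_1,\dots,f_M$ satisfy (1) and $\log\log M\le\Lambda$, the second accuracy in (3) is attainable.*

*Proof.* We use three independent samples of size $n$ and allow failure probability $3\delta$. Rescaling changes only constants. Put $\lambda=\log(n/\delta)$.

By (1), a set shattered with margin $t$ has at most $B^2/t^2$ points. We also use the covering bound of [17]: if a $[0,1]$-valued class has fat-shattering dimension at most $d$ at scale $t/4$, where $d\ge1$, then on any $N$ points it has a sup-norm $t$-cover of log-size at most $cd\log^2(2N/t)$. So, with $\Gamma=c_1B^2\lambda^2$ and $c_1\ge1$ large enough, our family has $t$-covers of size at most $e^{\Gamma/t^2}$ on any $2n$ points, for all $t\in[1/n,1]$.

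For a large constant $c_2$, set

$$A=\sqrt{\Gamma/\Lambda},\qquad\varepsilon=c_2\big(\sqrt{\lambda/n}+\lambda\sqrt{\Gamma\Lambda}/n\big).$$

If $\Lambda<\Gamma$, the first accuracy in (3) already suffices. If $\varepsilon\ge1$, there is nothing to prove. We may therefore assume $\Gamma\le\Lambda\le n^2$, so that $A\in[1/n,1]$.

*Step 1: forming groups.* Partition $[M]$ into at most $e^{\Gamma/A^2}=e^\Lambda$ groups, such that functions in a group differ by at most $2A$ on the first sample. The groups need not be intervals.

Fix $t\in\{A,2A,4A,\dots\}\cap(0,1]$, and put $\rho=20\Gamma/(nt^2)$. Consider the event that some $u=|f_i-f_j|$ is at most $2t$ on the sample, while $P(u>6t)>\rho$.

Given this event, Chebyshev's inequality shows that with probability at least $1/2$, an independent sample of size $n$ contains at least $\rho n/2$ points where $u>6t$. On the pooled sample, the functions $|f_i-f_j|$ have a $2t$-cover of size at most $e^{2\Gamma/t^2}$. Some element of this cover is then at most $4t$ on the first sample and exceeds $4t$ at $\rho n/2$ or more points of the second. Randomly swapping paired points bounds the probability of the event by

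$$2e^{2\Gamma/t^2}2^{-\rho n/2}\le2e^{-4\Gamma}.$$

There are at most $1+\log_2n$ values of $t$. Hence, with probability at least $1-\delta$, every pair $i,j$ in a common group satisfies

$$P\,[\,|f_i-f_j|-6A\,]_+\le\sum_t6t\cdot\frac{20\Gamma}{nt^2}\le\frac{240\Gamma}{nA}\le\varepsilon .$$

Choose a member $f_G$ of each group $G$. For $i\in G$, let $r_i$ be $f_i-f_G$ clipped to $[-6A,6A]$. On the preceding event,

$$|m_i-Pf_G-Pr_i|\le\varepsilon .\tag{5}$$

*Step 2: compressing within groups.* Put $\bar f_i=\frac12+r_i/(12A)\in[0,1]$, $\bar\varepsilon=\varepsilon/(12A)$ and $J=\lceil1/\bar\varepsilon\rceil$.

For every group and every level $\bar\tau\in\{\bar\varepsilon,2\bar\varepsilon,\dots,J\bar\varepsilon\}$, start from the trivial table on that group. Apply Lemma 3 to the $\bar f_i$, with tolerance $\bar\varepsilon$ and $\beta=\delta e^{-\Lambda}/L$, as long as $L>\max\{2^{16},\bar\varepsilon^{-2}\}$. All these runs share the second sample.

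Each run has at most $c\lambda$ passes. Each pass uses at most $c\Lambda/\bar\varepsilon$ observations, since $\sqrt L\ge1/\bar\varepsilon$ and $\Lambda\ge\log(1/\delta)$. The total is at most $c\lambda\sqrt{\Gamma\Lambda}/\varepsilon\le n$.

Suppose that $k\ge1$. For each group $G$ that meets $[k]$, let $k_G=\max(G\cap[k])$. Let $\bar\tau_G$ be the least grid level that is at least $\max_{i\in G\cap[k]}P\bar f_i$. Neither quantity depends on the second sample.

By a union bound over groups, with probability at least $1-\delta$, each table indexed by $(G,\bar\tau_G)$ is sound at $k_G$. Its sound vector $q$ has $\sum_iq_iPr_i\le\max_{i\in G\cap[k]}Pr_i+3\varepsilon$. By (5),

$$\langle q,m\rangle\le\tau+5\varepsilon .\tag{6}$$

*Step 3: merging the tables.* Cut $[M]$ just before the first element of every cell of every table from Step 2. Let $I$ be one of the resulting intervals, let $v=\max I$, and let $G$ be the group of $v$. Give $I$ the vectors carried by the cells containing $v$ in the $J$ tables of $G$. These vectors are supported at or beyond $v$.

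Suppose that $k\in I$. The first element $u$ of any such cell is a cut point with $u\le v$, so $u\le\min I\le k$. Thus $G$ meets $[k]$ and $u\le k_G\le v$, so the cell contains $k_G$. By (6), the merged table is sound at $k$, with $3\varepsilon$ in place of $\varepsilon$.

For large $c_2$ we have $\bar\varepsilon\ge n^{-1/2}$. Hence $\log J\le c\lambda$, and the number $N$ of merged cells satisfies $\log\log(N+2)\le c\lambda$. Lemma 4, applied to the third sample, gives accuracy $12\varepsilon$. Its bound on the mean of the output also holds when $k=0$. ∎

### B.3 Using the sequential complexity

The next reduction uses no data. Write $f_q=\sum_iq_if_i$.

**Lemma 6.** *Let $f_1,\dots,f_M\in\mathcal F_0$ and $\varepsilon>0$. There are probability vectors $q_1,\dots,q_N$, with $\log_2N\le1+4B_{\rm seq}^2/\varepsilon^2$, that have the following property. For every $P$ and every $k\ge1$ with $m_1,\dots,m_k\le\tau$, there is $k'\in[N]$ such that:*

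- *$Pf_{q_j}\le\tau+\varepsilon$ for all $j\le k'$;*
- *$q_j$ is supported on $\{k,\dots,M\}$ for all $j\ge k'$.*

*Proof.* Call an interval $[u,v]$ *redundant* if $f_q\le f_{q'}+\varepsilon$ everywhere, for some probability vectors $q$ on $\{v,\dots,M\}$ and $q'$ on $[u]$. Singletons are redundant.

Partition $[M]$ from left to right into longest possible redundant intervals $[u_j,v_j]$, $j\le N$. Let $q_j$ be the corresponding vector $q$. Both properties hold when $k'$ is the index of the interval containing $k$.

It remains to bound $N$. For $j<N$, the interval $[u_j,u_{j+1}]$ is not redundant. By compactness of the simplices, finitely many points of $\mathcal X$ witness this for all pairs $(q,q')$. The minimax theorem then gives a distribution $P_j$ and a number $z_j$ with

$$P_jf_i\le z_j-\varepsilon/2\quad(i\le u_j),\qquad P_jf_i\ge z_j+\varepsilon/2\quad(i\ge u_{j+1}).$$

Let $r=\lfloor\log_2N\rfloor$, and place $f_{u_1},\dots,f_{u_{2^r}}$ at the leaves of a complete binary tree. Label the node that separates leaves $j$ and $j+1$ by an independent draw $x_j\sim P_j$.

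Descend the tree using signs $\xi_t$, with $+1$ meaning right. Let $j_t$ be the nodes visited and $f$ the leaf reached. Then $\xi_t(P_{j_t}f-z_{j_t})\ge\varepsilon/2$ for every $t$. Since $j_t$ depends only on earlier signs, $\mathbb E\,\xi_tz_{j_t}=0$. Therefore

$$r\varepsilon/2\le\mathbb E\sum_t\xi_tf(x_{j_t})\le B_{\rm seq}\sqrt r .\qquad∎$$

Apply Lemma 6 with $\varepsilon=n^{-1/2}$, and search the family $(f_{q_j})$ at level $\tau+\varepsilon$. A solution for this family yields one for the original family, with accuracy worse by $\varepsilon$. The new family satisfies (1), because it lies in the convex hull of $\mathcal F_0$. Its size satisfies

$$\log\log N\le2\log B_{\rm seq}+\log(5n).$$

If $\log B_{\rm seq}\le\log(5n)$, Lemma 4 gives accuracy $c\sqrt{\log(1/\delta)/n}$. Otherwise, $\log\log N\le3\log B_{\rm seq}$, and Lemmas 4 and 5 apply. In both cases we obtain (3) with $\Lambda=\log B_{\rm seq}$.

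The procedure also has $M\le n_S$, so searching the original family gives (3) with $\Lambda=\log\log n_S$. We use whichever rule has the smallest guarantee.

### B.4 Completing the proof

Work on the event that the four bounds (2) hold and the search succeeds. The source samples are independent of the target null sample, so this event has probability at least $1-5\delta$.

By convexity, $R_{0,T}(h)\le\alpha+s$ implies

$$R_{0,T}(h^{[s]})\le\alpha,\qquad R_{1,T}(h^{[s]})\le R_{1,T}(h)+2Cs/\alpha .\tag{7}$$

So both $\hat h_S$ and $\hat h_T$ meet the Type-I constraint. Every target solution is feasible in Step 3 of the procedure, and hence

$$\mathcal E_{1,T}(\hat h_T)\le2\epsilon_{1,T}+4C\epsilon_{0,T}/\alpha .$$

By (2), every level with $\gamma_S(a_i)<\infty$ is retained, and each retained $\hat h_i$ lies in $\mathcal S(a_i,2\epsilon_S)$. Let $a$ be $3\epsilon_S$-safe, and let $a_j$ be the first grid level with $a_j\ge a$. Then $\hat h_j\in\mathcal S(a,3\epsilon_S)$, so all retained $\hat h_i$ with $i\le j$ are target-feasible.

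The search therefore returns a vector supported on levels $a_i\ge a$. Use convexity and (7), and take the infimum over $a$, to obtain

$$\mathcal E_{1,T}(\hat h_S)\le\Delta(3\epsilon_S)+2C^2\omega/\alpha .$$

If Step 4 selects $\hat h_T$, then $R_{1,T}(\hat h_T)<R_{1,T}(\hat h_S)$. If it selects $\hat h_S$, then $R_{1,T}(\hat h_S)\le R_{1,T}(\hat h_T)+4\epsilon_{1,T}$. Both bounds of the theorem follow in either case. ∎

## Appendix C. Proof of Theorem 2

### C.1 A common construction

Suppose we have functions $\sigma_1,\dots,\sigma_M:\mathcal Z\to\{-1,0,1\}$ with $M\le2^{2^\Lambda}$, numbers $A\in(0,1]$ and $p\in(0,1/6]$, and distributions $Q_1,\dots,Q_M$ on $\mathcal Z$. Assume that $Q_k\sigma_k=0$ and $Q_k|\sigma_k|\le2/3$, and that for $i\ne k$,

$$\operatorname{sign}(i-k)\,Q_k\sigma_i\in[p/2,\,p],\qquad Q_k|\sigma_i|-Q_k|\sigma_k|\in[3p/4,\,p].\tag{8}$$

Let $\mathcal X=(\{0,1\}\times\mathcal Z)\cup\{x_0,x_1\}$ and $h_0=h_\circ\equiv-1$. For $i\ge1$, define $h_i$ by

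$$1+h_i(0,z)=\alpha(1+A\sigma_i(z)),\qquad1-h_i(1,z)=\tfrac12+\alpha A\big(|\sigma_i(z)|-2\sigma_i(z)\big),$$

$$1+h_i(x_0)=a_i:=i/M,\qquad1-h_i(x_1)=b_i:=2(1-i/M)^2 .$$

The second line also holds for $i=0$.

Let $\mathcal H$ consist of the mixtures $h_q=\sum_{i=0}^Mq_ih_i$. All values lie in $[-1,1]$, so the hinge errors are linear in $q$. The maximal inequality for finitely many martingales with increments in $[-1,1]$ bounds the sequential complexity by $\sqrt{2\log(M+1)}\le e^\Lambda$.

The source distribution $\mu_{y,S}$ is the point mass at $x_y$. Under target $k$, class $y$ is distributed as $(y,Z)$ with $Z\sim Q_k$.

Fix $k$, and consider the Lagrangian

$$\mathcal L(h)=R_{1,T}(h)-R_{1,T}(h_k)+2\big(R_{0,T}(h)-\alpha\big).$$

We have $R_{0,T}(h_k)=\alpha$ and $\mathcal L(h_0)\ge1/6$. By (8), $\mathcal L(h_i)\ge\frac34\alpha Ap$ for every other $i\ne k$. Thus $\mathcal L(h_q)\ge\frac34\alpha Ap(1-q_k)$. It follows that $h_k$ is the unique target solution, that $\alpha_S=a_k$, and that

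$$q_k\le\tfrac12\quad\Longrightarrow\quad\max\{R_{0,T}(h_q)-\alpha,\ \mathcal E_{1,T}(h_q)\}\ge\alpha Ap/8 .\tag{9}$$

Any learner with smaller error therefore identifies $k$.

### C.2 Proof of (i)

By (8), the target errors have three properties:

- $R_{0,T}(h_i)\le\alpha-\alpha Ap/2$ for $i<k$;
- $R_{0,T}(h_i)\le\alpha+\alpha Ap$ for $i>k$;
- $R_{1,T}(h_i)\le R_{1,T}(h_k)$ for $i\ge k$.

Let $h_q\in\mathcal S(a',\zeta)$ with $a'\in[a_j,a_{j+1}]$. Let $\psi$ be the line through $(a_j,b_j)$ and $(a_{j+1},b_{j+1})$. Its slope lies in $[-4,0]$, and $\gamma_S(a')=\psi(a')$. Hence

$$\sum_iq_i\,\frac{2(i-j)(i-j-1)}{M^2}=R_{1,S}(h_q)-\psi(R_{0,S}(h_q))\le5\zeta .$$

So $q$ has mass at most $\frac54M^2\zeta$ outside $\{j,j+1\}$. For $a'\ge1$, the inequality $\sum_iq_ib_i\le\zeta$ gives the same bound outside $\{M\}$. Therefore

$$q\{i>k\}\le\tfrac54M^2\zeta\ \text{ if }a'\le a_k,\qquad q\{i<k\}\le\tfrac54M^2\zeta\ \text{ if }a'\ge a_k.\tag{10}$$

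Taking $\zeta=0$ shows that the source is perfect.

Now let $\zeta\le1/(4M^3)$, $t=4M^2\zeta$ and $a=a_k-t\ge0$. If $a'\le a$, then

$$a_k-q\{i<k\}\le R_{0,S}(h_q)\le a_k-t+\zeta .$$

With (10), this gives $q\{i<k\}\ge3M^2\zeta\ge2q\{i>k\}$. Hence $R_{0,T}(h_q)\le\alpha$, and $a$ is $\zeta$-safe.

If $a'\ge a$, then $h_q\in\mathcal S(\max\{a',a_k\},\zeta+4t)$, because $\gamma_S$ is $4$-Lipschitz. By (10),

$$\mathcal E_{1,T}(h_q)\le2q\{i<k\}\le43M^4\zeta .$$

Thus $\Delta(\zeta)\le\sqrt\zeta$ for $\zeta\le43^{-2}M^{-8}$. Since $M\le2^{2^\Lambda}$ and $\Lambda\ge8$, this range includes every $\zeta\le\exp(-e^\Lambda)$.

### C.3 Proof of (ii)

We give two families satisfying (8), and use whichever has the larger value of $Ap$.

**The complexity term.** Set

$$m=\min\{n,\lfloor\Lambda/4\rfloor\},\qquad p=\frac m{8n},\qquad A=\min\Big\{1,\frac B{18\sqrt m}\Big\}.$$

List the $m$-element subsets of $[4m]$ as $E_1,\dots,E_\ell$, so that $\ell\le2^\Lambda$. Let $M=2^\ell$, and identify $i\in[M]$ with the $\ell$ binary digits of $i-1$, most significant first.

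For $s\in[4m]$, let $\theta_s(i)$ be the integer obtained by deleting every digit $j$ with $s\in E_j$. Take $\mathcal Z=([4m]\times\mathbb Z)\cup\{\star\}$, and define

$$\sigma_i(s,z)=\operatorname{sign}(\theta_s(i)-z),\qquad\sigma_i(\star)=0 .$$

Under $Q_k$, we observe $\star$ with probability $1-p$. Otherwise we observe $(s,\theta_s(k))$, with $s$ uniform.

Then $\sigma_k=0$ almost surely. For $i\ne k$, the first digit at which $i$ and $k$ differ is retained for three quarters of the values of $s$. For those values, $\sigma_i=\operatorname{sign}(i-k)$. This proves (8).

Next we check Assumption 1. Write $h_i=-1+\mathbf 1\{i\ge1\}\,\bar h+g_i$. Here $\bar h$ equals $\alpha$ on $\{0\}\times\mathcal Z$, equals $3/2$ on $\{1\}\times\mathcal Z$, and vanishes at $x_0$ and $x_1$. On any $N$ points, $\bar h$ contributes at most $\frac32\sqrt N$ to the Rademacher sum. The values of $g_i$ at $x_0$ and $x_1$ contribute at most $4\sqrt N$, and $g_i$ vanishes at both copies of $\star$.

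On each of the $8m$ blocks $\{y\}\times\{s\}\times\mathbb Z$, the function $g_i$ has the form $c_-\mathbf 1\{z<\theta\}+c_+\mathbf 1\{z>\theta\}$, with $|c_\pm|\le\frac32A$. By Doob's maximal inequality, a block containing $N'$ of the points contributes at most $6A\sqrt{N'}$. By Cauchy–Schwarz, the blocks together contribute at most $6A\sqrt{8mN}$.

The normalized losses are $(1\pm h)/2$. So (1) holds with constant $3+9A\sqrt m\le B$.

Finally, draw $k$ uniformly. Among the $2n$ target observations, the expected number different from $\star$ is $m/4$. With probability at least $3/4$, there are at most $m$ such observations. Their values of $s$ then all lie in some $E_j$, so digit $j$ of $k$ has been deleted from every observation. The posterior is invariant under flipping that digit.

Any learner therefore fails to identify $k$ with probability at least $3/8\ge\delta$. By (9), its error is then at least

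$$\frac{\alpha Ap}8\ge c\,\alpha\min\Big\{1,\ \frac\Lambda n,\ \frac{B\sqrt\Lambda}n,\ \frac B{\sqrt n}\Big\}.$$

**The confidence term.** Take $M=2$, $A=1$ and $\mathcal Z=\{-1,0,1\}^2$, with $\sigma_1,\sigma_2$ the coordinates. Assumption 1 holds because the class is the convex hull of three functions.

Under $Q_k$, the coordinates are independent and $\sigma_k$ is uniform. For $i\ne k$, the law of $\sigma_i$ is obtained from the uniform law by moving mass $p$ from $0$ to $\operatorname{sign}(i-k)$. Then (8) holds. Bounding each coordinate's divergence by its $\chi^2$-divergence gives $\mathrm{KL}(Q_1\|Q_2)\le15p^2$. Choose

$$p=\min\Big\{\frac16,\ \sqrt{\frac{\log(1/(4\delta))}{30n}}\Big\}.$$

By the Bretagnolle–Huber inequality, every test based on $2n$ observations errs under one of the two targets with probability at least $\frac14e^{-30np^2}\ge\delta$. Since $\delta\le1/8$, (9) gives an error of at least $c\,\alpha\min\{1,\sqrt{\log(1/\delta)/n}\}$.

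The larger of the two lower bounds is at least half their sum, which proves (ii). ∎
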